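\documentclass{article}
\usepackage{fullpage}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\tf}{\tilde f}
\newcommand{\tO}{\tilde O}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\geff}{\gamma_{\mathrm{eff}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Topology Invariant Communication for Stochastic Constrained Decentralized Optimization: a Local Penalty Selection Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
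\maketitle

\begin{abstract}
Primal-dual sliding methods make the number of data accesses in decentralized optimization independent of the network. Their number of communication rounds, $O(1/\eps)$, still carries the norm of a Lagrange multiplier, which is unbounded over networks. We ask whether communication can be topology invariant too, for the same notion of solution: primal gap and Laplacian residual at most $\eps$. It can, and the optimal exponent is less than one. For smooth convex losses and a common constraint set, $\tO(\eps^{-3/4})$ rounds suffice on every graph, whatever its size, diameter or spectral gap, and $\Omega(\eps^{-3/4})$ rounds are necessary in the worst case, even for randomized algorithms. Our method is projection-free. It keeps the $O(1/\sqrt\eps+\sigma^2/\eps^2)$ sampling complexity and the $O(1/\eps^2)$ linear optimization (LO) complexity of Nguyen, Li and Zhao, and none of the three bounds depends on the graph. We also determine the communication complexity, up to logarithms, for strongly convex losses, for networks with a known spectral gap, and for private constraint sets, where the exponent is one.
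\end{abstract}

\section{Introduction}

Consider $m$ workers at the vertices of a connected undirected graph. Worker $i$ has a smooth convex loss $f_i$, accessed through a stochastic gradient oracle, and a compact convex set $X_i\subset\R^d$, accessed through an LO oracle. With $\cX=X_1\times\dots\times X_m$ and $\cL$ a Laplacian of the graph, the workers want to solve
\begin{equation}\label{eq:problem}
f^*=\min_{x\in\cX}\ f(x):=\frac1m\sum_{i=1}^m f_i(x_i)\quad\text{s.t.}\quad \cL x=0 .
\end{equation}
In one communication round, each worker sends a vector to its neighbors.

Nguyen, Li and Zhao \cite{nlz}, following Lan, Ouyang and Zhou \cite{loz}, accept a point $x\in\cX$ when its primal gap $f(x)-f^*$ and its consensus gap $\|\cL x\|$ are at most $\eps$. Their inexact primal-dual sliding method (I-PDS) finds such a point with a number of data accesses that does not depend on the graph. This invariance does not extend to the other two resources. The $O(1/\eps)$ rounds and $O(1/\eps^2)$ LO calls have constants that grow with the norm of a multiplier $z^*$ for the constraint $\cL x=0$. That norm can be of order $1/\lambda_2$, where $\lambda_2$ is the spectral gap of $\cL$.

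Some dependence of this kind may look unavoidable, since information needs time to cross a network. However, $(\cL x)_i$ only compares worker $i$ with its neighbors. This leads to our question.

\begin{quote}
\emph{Can both gaps be brought below $\eps$ in a number of rounds that does not depend on the network? If so, how many rounds are needed?}
\end{quote}

On a large network, such an algorithm must stop before most pairs of workers have heard from each other. It cannot compute even one global sum, and so it cannot tune a step size or a penalty by monitoring either gap.

\subsection{Related works}

When all workers must approach one common point, the communication complexity of smooth problems is $\tilde\Theta(\sqrt{\kappa/\lambda_2})$. Here $\kappa$ is the condition number, and is of order $1/\eps$ for convex losses. Lower bounds are in \cite{as,scaman}, and matching or nearly matching methods include \cite{scaman,kovalev,lfyl}. Recent results for stochastic gradients \cite{kak} and affine constraints \cite{yarmoshik} also depend on the spectral gap. Analyses of decentralized SGD that use more of the spectrum \cite{vogels,takezawa} refine this dependence for that algorithm. The projection-free methods \cite{wai,lqx,nlz} depend on the graph through $\lambda_2$ or $z^*$. An elementary bound that is uniform over graphs comes from a quadratic penalty, and is $O(\eps^{-3/2})$ (Appendix~\ref{app:gap}). We know of no earlier study of the best uniform bound for \eqref{eq:problem}.

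Algorithms that stop before information crosses the network are called local. They are known for packing and covering programs \cite{kmw}, where local solutions are averaged, and for well-conditioned problems in which the influence of data decays with distance \cite{rt,brown}. Problem \eqref{eq:problem} has no such decay, because its solution depends equally on all workers. Penalty parameters chosen by individual workers appear in \cite{song,konnov}. Our rule for choosing them is a local relative of Morozov's discrepancy principle \cite{morozov}.

\subsection{Our Contributions}

We propose the local penalty selection (LPS) method. Let $\eps$ and $\delta$ be the tolerances for the primal and consensus gaps, $R$ the radius of the sets, $L$ the smoothness constant and $\mu\ge0$ the strong convexity parameter. Let $\gamma\in[0,\lambda_2]$ be a known lower bound on the spectral gap, where $\gamma=0$ is always allowed. Put
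\begin{equation}\label{eq:kappa}
\mu_0=\mu+\frac{\eps}{R^2},\qquad \kappa=\frac{L}{\mu_0},\qquad \geff=\gamma+\frac{\sqrt\kappa\,\delta}{R}.
\end{equation}

First, when the sets $X_i$ coincide, LPS needs $\tO(\sqrt{\kappa/\geff})$ rounds. Every network therefore behaves as if its spectral gap were at least $\sqrt\kappa\,\delta/R$. With $\gamma=0$ the bound is $\tO(\kappa^{1/4}\sqrt{R/\delta})$, which is $\tO(\eps^{-3/4})$ for $\mu=0$ and $\delta=\eps$. With $\gamma=\lambda_2$ it is also never worse than the classical bound, up to logarithms.

Second, we prove a matching lower bound of $\Omega(\sqrt{\kappa/\geff})$ rounds. It allows randomization and messages of any size, and it makes no linear span assumption.

Third, we show that the exponent $3/4$ requires a common set. For private sets, the same algorithm and the same lower bound technique give $\tilde\Theta(R/\delta)$ rounds. Table~\ref{tab} summarizes the convex case.

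\begin{table}[htb]
\centering\small
\begin{tabular}{llcccc}
\toprule
Algorithm & Sets & Sampling & Communication & LO & All invariant?\\
\midrule
APM-C \cite{lfyl} ($\sigma=0$) & $\R^d$ & $O(\eps^{-1/2})$ & $\tO((\lambda_2\eps)^{-1/2})$ & -- & no\\
I-PDS \cite{nlz} & private & $O(\eps^{-1/2}+\sigma^2\eps^{-2})$ & $O(Z\eps^{-1})$ & $O(Z^2\eps^{-2})$ & no\\
\midrule
LPS & common & $O(\eps^{-1/2}+\sigma^2\eps^{-2})$ & $\tO(\eps^{-3/4})$ & $O(\eps^{-2})$ & yes\\
Lower bound & common & & $\Omega(\eps^{-3/4})$ & & \\
LPS & private & $O(\eps^{-1/2}+\sigma^2\eps^{-2})$ & $\tO(\eps^{-1})$ & $\tO(\eps^{-3})$ & yes\\
Lower bound & private & & $\Omega(\eps^{-1})$ & & \\
\bottomrule
\end{tabular}
\caption{Complexities for $\mu=0$ and $\delta=\eps$. Here $Z=1+\|z^*\|$, and $\sigma^2$ is the variance of the gradient oracle.}\label{tab}
\end{table}

\subsection{Organization of the paper}

Section~\ref{sec:alg} describes the method. Section~\ref{sec:main} states the results and outlines the analysis, and Section~\ref{sec:disc} discusses their scope. Complete proofs are in Appendix~\ref{app:proofs}.

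\section{Algorithms}\label{sec:alg}

We write $|\cdot|$ for the Euclidean norm. For arrays $u=(u_1,\dots,u_m)$ of vectors or of scalars, we use $\ip uv=\frac1m\sum_i u_i\cdot v_i$ and $\|u\|^2=\ip uu$. Matrices of size $m\times m$ act on the worker index, and products of arrays are entrywise. The Laplacian is symmetric, has zero row sums, and has nonpositive off-diagonal entries supported on the edges. It is scaled so that $0\preceq\cL\preceq I$. As in \cite{nlz}, we split $f_i=\tf_i+\frac\mu2|\cdot|^2$, and we put $\tf(x)=\frac1m\sum_i\tf_i(x_i)$.

The method uses parameters $s\geq 0$ and $\tau\ge4$, and three matrices:
\begin{equation}\label{eq:PWS}
P=(I+s\cL)^{-1},\qquad
W=\begin{cases}P^2&\text{common set,}\\ I-\cL&\text{private sets,}\end{cases}\qquad
S=(I+\tau(I-W))^{-1}.
\end{equation}
For private sets we take $s=0$, so $P=I$. The matrix $I-\cL$ is stochastic. By the Neumann series, $P$, $W$ and $S$ are then symmetric stochastic matrices, and their spectra lie in $[0,1]$. In both cases $P\cX\subset\cX$, and $(P^2)_{jl}\le W_{jl}$ for $j\ne l$. Define the local and total disagreement by
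\[
e_j(u)=\frac12\sum_l W_{jl}|u_j-u_l|^2,\qquad \cD(u)=\ip{\one}{e(u)}=\ip{u}{(I-W)u}.
\]

For $k=0,\dots,K$, the workers approximately minimize over $\cX$ the function
\begin{equation}\label{eq:Phi}
\Phi_k(u)=\tf(Pu)+\frac{\mu_k}{2}\bigl(\|u\|^2+\tau\cD(u)\bigr),\qquad \mu_k=2^k\mu_0 .
\end{equation}
These problems all have condition number $O(\tau)$, on every graph. Level $0$ gives a good objective value but may leave a large disagreement. Level $K$ gives a small disagreement, but its regularizer may spoil the objective. Between them we use the following observation. Where disagreement survives a penalty, it must have bought a decrease in the loss, and this decrease pays for the regularizer of the next level.

The right level varies across the network. Each worker therefore chooses its own from the disagreement it sees nearby. The choices are smoothed by $S$ into a partition of unity, which is used to combine the $K+1$ solutions.

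The workers apply polynomials $\hat P,\hat W,\hat S$ in $\cL$ that are within $\omega$ of $P,W,S$ in operator norm (Lemma~\ref{lem:filter}). A polynomial of degree $n$ costs $n$ rounds. We write $\mathrm{CG}_i(\varphi,\eta)$ for a point $z\in X_i$ whose Wolfe gap $\max_{y\in X_i}\nabla\varphi(z)\cdot(z-y)$ is at most $\eta$. If $\varphi$ is convex and $\beta$-smooth, the conditional gradient method finds such a point with $O(1+\beta R^2/\eta)$ LO calls \cite[Theorem 2]{jaggi}.

\begin{algorithm}[htb]
\caption{The LPS framework}\label{alg:lps}
\begin{algorithmic}[1]
\For{$k=0,\dots,K$}
\State $u^k=\textsc{Slide}(k)$.
\State $\hat e^k_j=\frac12|u^k_j|^2-u^k_j\cdot(\hat Wu^k)_j+\frac12(\hat W|u^k|^2)_j$ at each worker $j$, and $\hat E^k=\max\{0,\tau\hat S\hat e^k/R^2\}$.
\EndFor
\State Each worker $j$ chooses a probability vector $(w_j^0,\dots,w_j^K)$:
\Statex \qquad (a) if $\hat E^0_j\le4$, then $w^0_j=1$;
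\Statex \qquad (b) if $\hat E^k_j>4$ for all $k$, then $w^K_j=1$;
\Statex \qquad (c) otherwise, for the first $k$ with $\hat E^k_j\le4$, set $w_j^{k-1}=4/\hat E_j^{k-1}$ and $w_j^k=1-w_j^{k-1}$.
\State $\hat x=\hat P\sum_k(\hat Sw^k)u^k$.
\State Worker $i$ outputs $x_i=\mathrm{CG}_i(|\cdot-\hat x_i|^2,\theta^2)$.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:slide} solves \eqref{eq:Phi}. It combines accelerated gradient sliding \cite{lo}, the two proximal terms of \cite{loz,nlz}, and conditional gradient sliding \cite{lz}, and we claim no novelty for it. There $A_t=t(t+1)/2$, and $\mathcal G_c(y)_i$ is the mean of $c$ fresh stochastic gradients of $\tf_i$ at $y_i$. We count one evaluation of $\mathcal G_c$ as one data access.

\begin{algorithm}[htb]
\caption{The procedure $\textsc{Slide}(k)$}\label{alg:slide}
\begin{algorithmic}[1]
\State Let $\Lambda=2\tau\mu_k$, and let $T$ be the least power of two with $T\ge12\sqrt\tau$.
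\State Let $q$ be the greatest power of two with $q\le\min\{T,\sqrt{\Lambda/L}\}$. Get $a\in\cX$ from one LO call per worker.
\For{$\Gamma=\mu_kR^2,\ \mu_kR^2/2,\dots$, up to and including the first value that is at most $\eps_k$}
\State $z^0=a^0=a$, \ $\eta=T\Gamma/12$, \ $c=\max\{1,\lceil12qT\sigma^2/(\Lambda\Gamma)\rceil\}$.
\For{$n=0,q,2q,\dots,T-q$}
\State $b=A_{n+q}-A_n$, \ $g=\hat P\,\mathcal G_c\bigl(\hat P(A_na^n+bz^n)/A_{n+q}\bigr)$.
\For{$t=n+1,\dots,n+q$}
\State $h^t=\mu_k\bigl(I+\tau(I-\hat W)\bigr)(A_{t-1}a^{t-1}+tz^{t-1})/A_t$.
\State $\alpha_t=t/b$, \ $\beta_t=1+(A_{t-1}-A_n)/b$.
\State $z^t_i=\mathrm{CG}_i\bigl(z\mapsto t(g_i+h^t_i)\cdot z+2\Lambda\beta_t|z-z_i^{t-1}|^2+2\Lambda\alpha_t|z-z_i^n|^2,\ \eta\bigr)$ for all $i$.
\State $a^t=(A_{t-1}a^{t-1}+tz^t)/A_t$.
\EndFor
\EndFor
\State $a=a^T$.
\EndFor
\State \Return $a$.
\end{algorithmic}
\end{algorithm}

\section{Main results}\label{sec:main}

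\begin{definition}
A random point $x\in\cX$ is an $(\eps,\delta)$-solution if $\E f(x)\le f^*+\eps$ and $\E\|\cL x\|\le\delta$.
\end{definition}

This is the criterion of \cite{nlz,loz}, normalized per worker (see Appendix~\ref{app:gap}).

\begin{assumption}\label{as:f}
The sets $X_i$ are compact and convex, lie in the ball $\{|y|\le R\}$, and have a common point. Each $\tf_i$ is convex and $L$-smooth on $\R^d$, and $|\nabla f_i|\le M$ on $X_i$.
\end{assumption}

\begin{assumption}\label{as:noise}
Conditionally on the past, each stochastic gradient of $\tf_i$ is unbiased and has variance at most $\sigma^2$.
\end{assumption}

By increasing $L$ and $M$ if necessary, we assume $\kappa\ge1$ and $M\ge LR$. We work in the range $\delta\le R/\sqrt\kappa$, which contains $\delta=\eps$ for all small $\eps$. We fix a minimizer $x^*$ of $\sum_if_i$ over $\bigcap_iX_i$. We do not assume that a multiplier exists. Put $\ell=\log(2+MR/\eps+R/\delta)$.

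\begin{theorem}\label{thm:upper}
Let Assumptions \ref{as:f} and \ref{as:noise} hold. Set $K=\lceil\log_2(M/(\mu_0R))\rceil$ and
\[
(\tau,s)=\Bigl(4\kappa,\ \frac{6R\sqrt{K+1}}{\delta\sqrt\kappa}\Bigr)\ \text{ for a common set},\qquad
(\tau,s)=\Bigl(\frac{144(K+1)R^2}{\delta^2},\ 0\Bigr)\ \text{ for private sets}.
\]
Set $\eps_k=\frac{\eps}{64}(2^{-k/2}+2^{-(K-k)/2})$, $\theta=\min\{\frac\delta6,\frac{\eps}{12M}\}$, $\zeta=\frac{\eps}{4\mu_KR^2}$ and
\[
\omega=\min\Bigl\{\frac{\zeta}{5\tau},\ \frac{\theta}{(2K+3)R},\ \frac{\min_k\eps_k}{72\tau MR}\Bigr\}.
\]
Then Algorithm~\ref{alg:lps} returns an $(\eps,\delta)$-solution on every network with $\lambda_2\ge\gamma$. Each worker makes
\[
N=O\Bigl((\sqrt\kappa+K)\log\bigl(2+\tfrac{\mu R^2}{\eps}\bigr)+K^2\Bigr)
\]
data accesses and draws $O(N+\sigma^2/(\mu_0\eps))$ samples. Moreover:
\begin{itemize}
\item For a common set, the method uses $O(\ell^4\sqrt{\kappa/\geff})$ rounds and $O(M^2R^2/\eps^2+R^2/\delta^2)$ LO calls per worker.
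\item For private sets, it uses $O(\ell^4R/\delta)$ rounds and $O(M^2R^2/\eps^2+\ell MR^3/(\eps\delta^2))$ LO calls per worker.
\end{itemize}
All implied constants are absolute. If $\sigma=0$, the method is deterministic.
\end{theorem}

With $\gamma=0$, neither the parameters nor the bounds involve $m$ or the graph.

\begin{proof}[Proof Sketch]
Let $\xi_k=\Phi_k(u^k)-\min_\cX\Phi_k$. There are three steps.

\textbf{Step 1}: We show that the near optimality of $u^k$ can be restricted to a region of the network. A region is described by a weight $\phi$, and the only regularity needed is a one-sided inequality.

\begin{lemma}\label{lem:local}
Let $\phi\in[0,1]^m$ satisfy $\phi+\tau(I-W)\phi\ge0$ entrywise. Let $\psi=P\phi$, and let $y\in\cX$ satisfy $\psi y=P(\phi u^k)$. Then
\[
\frac1m\sum_i\psi_i\bigl(f_i(y_i)-f_i(x^*)\bigr)\le\xi_k+\frac{(\mu_k-\mu)R^2}{2}\ip\phi\one-\frac{\tau\mu_k}{4}\ip{\phi}{e(u^k)}.
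\]
\end{lemma}

The regularizer is charged only in proportion to the size of the region, and there is no boundary term. The lemma is deterministic, so $\phi$ may depend on the samples.

\textbf{Step 2}: We apply the lemma to the weights $\phi^k=Sw^k$. Since $S$ is symmetric, the right-hand side becomes an average of quantities that individual workers observe, and the selection rule controls each of them.

\begin{prop}\label{prop:glue}
Let $E^k=\tau Se(u^k)/R^2$. Suppose that $\|\hat E^k-E^k\|\le\zeta$ for all $k$ and that $\E\sum_k\xi_k\le\eps/8$. Then $\bar u=\sum_k(Sw^k)u^k$ and $\bar x=P\bar u$ lie in $\cX$, and
\[
\E f(\bar x)\le f^*+\frac{3\eps}4,\qquad \E\cD(\bar u)\le\frac{36(K+1)R^2}{\tau},\qquad \E\|\cL\bar x\|\le\frac\delta2 .
\]
\end{prop}

\textbf{Step 3}: We count the operations. For a common set there are $\tO(\sqrt\kappa)$ steps, each costing $\tO(\sqrt s)$ rounds. The identity $\cL P=(I-P)/s$ turns a disagreement of size $R/\sqrt\kappa$ into a residual of size $R/(s\sqrt\kappa)$. Hence $s\approx R/(\delta\sqrt\kappa)$ is enough, and the total is $\tO(\kappa^{1/4}\sqrt{R/\delta})$.
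\end{proof}

We now turn to lower bounds.

\begin{definition}
A $(Q,B)$-algorithm knows the network and all parameters, and may use shared randomness. In each round, workers send arbitrary messages to their neighbors. Between rounds they compute freely and call their own oracles, which return exact values, gradients and LO solutions. Each worker makes at most $Q$ calls in total. Its value and gradient queries, and its output, have norm at most $B$.
\end{definition}

Algorithm~\ref{alg:lps} is of this type, with $Q$ and $B$ independent of $d$.

\begin{theorem}\label{thm:lower}
Fix the parameters, with $M\ge3LR$, and fix any finite $Q$ and $B\geq R$. For all sufficiently large $d$ the following hold.
\begin{itemize}
\item Let $\kappa\ge6400$ and $\geff\le1/9$. There is a path network with $\lambda_2\ge\gamma$ on which any $(Q,B)$-algorithm that finds an $(\eps,\delta)$-solution of every instance with $X_i=\{|y|\le R\}$ needs at least $\frac1{720}\sqrt{\kappa/\geff}$ rounds.
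\item Let $\delta\le R/24$. On a network of two workers, any $(Q,B)$-algorithm that finds an $(\eps,\delta)$-solution of every instance with private sets needs at least $R/(36\delta)$ rounds.
\end{itemize}
\end{theorem}

\textbf{Remark}: Take $\gamma=0$ and $\delta=\eps\to0$, with the other parameters fixed. For a common set, the topology invariant communication complexity is $\tilde\Theta(\eps^{-3/4})$ if $\mu=0$. It is $\tilde\Theta((L/\mu)^{1/4}\eps^{-1/2})$ if $\mu>0$ and $L/\mu>6400$. For private sets it is $\tilde\Theta(\eps^{-1})$ in both settings. In particular, the $O(\eps^{-1/2})$ bound of \cite{nlz} for strongly convex losses cannot hold uniformly over private sets.

\section{Discussion}\label{sec:disc}

Under the criterion of \cite{nlz}, data accesses, LO calls and communication can all be made independent of the network at once. The result also shows what that criterion certifies. It gives agreement between neighbors, but it bounds the distance to the network average only by $\delta/\lambda_2$. This is why Theorem~\ref{thm:upper} does not contradict the lower bounds of \cite{scaman}. An application that needs global agreement should replace $\delta$ by $\lambda_2\delta$ and take $\gamma=\lambda_2$, which gives the classical $\tO(\sqrt{\kappa/\lambda_2})$ rounds.

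Our optimality claims concern communication only, and they leave a polylogarithmic gap. For a common set, $O(1/\eps)$ LO calls suffice if dependence on the graph is allowed \cite{wai}. We do not know whether that count is compatible with $\tO(\eps^{-3/4})$ rounds on all graphs. For private sets, our LO bound removes the multiplier but has a worse exponent than that of I-PDS. The work is theoretical, and we report no experiments.

\appendix

\section{Discussions on the dependence on the network}\label{app:gap}

\textbf{Normalization.} The paper \cite{nlz} uses sums over workers and an unscaled Laplacian $\mathcal A$. Its tolerance $\eps'$ corresponds to $\eps=\eps'/m$ and $\delta=\eps'/(\sqrt m\|\mathcal A\|)$. In those units, $m$ enters our bounds only through the radius $\sqrt mR$, the gradient bound $\sqrt mM$ and the variance $m\sigma^2$ of the stacked problem. The graph enters only through the scale $\|\mathcal A\|$, which is at most twice the maximum degree.

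\textbf{The multiplier.} In \cite[Theorem 2.2]{loz}, on which I-PDS is built, the inner loop lengths are chosen proportional to $1+\|z^*\|$. If $x^*$ is interior, then $\cL z^*=-\nabla f(x^*\one)$. When this gradient lies in the eigenspace of $\lambda_2$, we get $\|z^*\|\ge\|\nabla f(x^*\one)\|/\lambda_2$.

\textbf{The quadratic penalty.} An $\eps$-minimizer of $f(x)+\frac\rho2\ip x{\cL x}$ over $\cX$ has $f(x)\le f^*+\eps$ and $\|\cL x\|^2\le2(2MR+\eps)/\rho$. Take $\rho=6MR/\delta^2$. The accelerated projected gradient method then needs $O(R\sqrt{(L+\rho)/\eps})$ rounds, which is $O(\eps^{-3/2})$ for $\delta=\eps$.

\textbf{The crossover.} For $L=R=1$, $\mu=0$ and $\delta=\eps$, we have $\geff=\gamma+\sqrt\eps$. Our bound therefore stops growing with $m$ at $m\asymp\eps^{-1/4}$ on paths and cycles, and at $m\asymp\eps^{-1/2}$ on square grids.

\section{Proof of key results}\label{app:proofs}

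We use the following consequences of the parameter choices:
\[
\tau\mu_k\ge4L,\qquad \mu_kR^2\ge2^k\eps,\qquad M\le\mu_KR\le2M,\qquad \sum_k\eps_k\le\frac\eps8,\qquad (K+2)\zeta\le\frac12 .
\]

\subsection{Localization bounds}

\subsubsection{Proof of Lemma~\ref{lem:local}}

The argument is a discrete Caccioppoli inequality. Write $u=u^k$, $e=e(u)$, $\chi=\one-\phi$ and $v_j=u_j-x^*$. We compare $u$ with the point $u'\in\cX$ given by $u'_j=\chi_ju_j+\phi_jx^*$. Put
\[
Y=\frac1m\sum_j\phi_j(|x^*|^2-|u_j|^2),\qquad V=\frac1m\sum_j\phi_j\chi_j|v_j|^2 .
\]

\emph{The loss.} Choose $y'$ with $(\one-\psi)y'=P(\chi u)$. Then
\[
(Pu)_i=\psi_iy_i+(1-\psi_i)y_i',\qquad (Pu')_i=\psi_ix^*+(1-\psi_i)y'_i .
\]
Apply convexity at the second point and smoothness at the first:
\[
\tf_i((Pu')_i)-\tf_i((Pu)_i)\le\psi_i\bigl(\tf_i(x^*)-\tf_i(y_i)\bigr)+\frac L2\psi_i(1-\psi_i)|y_i-y'_i|^2 .
\]
If $0<\psi_i<1$, then $y_i-y_i'$ is the mean of $u_j-u_l$ under the weights $P_{ij}\phi_jP_{il}\chi_l/(\psi_i(1-\psi_i))$. By Jensen's inequality, and trivially if $\psi_i\in\{0,1\}$,
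\[
\psi_i(1-\psi_i)|y_i-y_i'|^2\le\sum_{j,l}P_{ij}P_{il}\phi_j|u_j-u_l|^2 .
\]
Average over $i$ and use $(P^2)_{jl}\le W_{jl}$ for $j\neq l$. This gives
\begin{equation}\label{eq:loss}
\tf(Pu')-\tf(Pu)\le\frac1m\sum_i\psi_i\bigl(\tf_i(x^*)-\tf_i(y_i)\bigr)+L\ip\phi e .
\end{equation}

\emph{The penalty.} We use the identity behind the ground state representation (see, for example, \cite{fs}):
\[
|\chi_jv_j-\chi_lv_l|^2=\chi_j\chi_l|v_j-v_l|^2+(\chi_j-\chi_l)(\chi_j|v_j|^2-\chi_l|v_l|^2).
\]
Its left side is $|u'_j-u'_l|^2$. Summing against $W_{jl}/(2m)$ and using the symmetry of $W$, we get
\[
\cD(u')=\frac1{2m}\sum_{j,l}W_{jl}\chi_j\chi_l|u_j-u_l|^2+\frac1m\sum_j\chi_j|v_j|^2\,((I-W)\chi)_j .
\]
Now $\chi_l\le1$, and the hypothesis says $(I-W)\chi\le\phi/\tau$. Hence $\cD(u')\le\cD(u)-\ip\phi e+V/\tau$. Also $\|u'\|^2-\|u\|^2=Y-V$. The terms in $V$ cancel:
\begin{equation}\label{eq:pen}
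\|u'\|^2+\tau\cD(u')-\|u\|^2-\tau\cD(u)\le Y-\tau\ip\phi e .
\end{equation}

\emph{Conclusion.} Since $\Phi_k(u')-\Phi_k(u)\ge-\xi_k$ and $L\le\tau\mu_k/4$, inequalities \eqref{eq:loss} and \eqref{eq:pen} give
\[
\frac1m\sum_i\psi_i\bigl(\tf_i(y_i)-\tf_i(x^*)\bigr)\le\xi_k+\frac{\mu_k}2Y-\frac{\tau\mu_k}4\ip\phi e .
\]
Jensen's inequality gives $\psi_i|y_i|^2\le\sum_jP_{ij}\phi_j|u_j|^2$, and so $\frac1m\sum_i\psi_i(|y_i|^2-|x^*|^2)\le-Y$. Add $\mu/2$ times this inequality and use $Y\le R^2\ip\phi\one$. \qed

\subsubsection{Proof of Proposition~\ref{prop:glue}}

The selection rule guarantees, for every worker $j$,
\begin{equation}\label{eq:select}
\sum_kw_j^k\mu_k(2-\hat E^k_j)\le2\mu_0,\qquad \sum_kw^k_j\hat E^k_j\le8+\hat E^K_j .
\end{equation}
Both are immediate in cases (a) and (b). In case (c), put $p=w_j^{k-1}$, so that $p\hat E_j^{k-1}=4$. The first sum is at most $\mu_{k-1}(2p-4)+2\mu_k(1-p)=-2p\mu_{k-1}\le0$, and the second is at most $8$.

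The weights $\phi^k=Sw^k$ are nonnegative and sum to $\one$, so $\bar u,\bar x\in\cX$. They satisfy $\phi^k+\tau(I-W)\phi^k=w^k\ge0$. By the symmetry of $S$,
\begin{equation}\label{eq:sym}
\ip{\phi^k}\one=\ip{w^k}\one,\qquad \tau\ip{\phi^k}{e(u^k)}=R^2\ip{w^k}{E^k}.
\end{equation}

\emph{Primal gap.} Let $\psi^k,y^k$ be as in Lemma~\ref{lem:local} for $\phi^k$. Then $\bar x_i=\sum_k\psi_i^ky_i^k$ is a convex combination. Convexity of $f_i$, the lemma, \eqref{eq:sym} and \eqref{eq:select} give
\begin{align*}
f(\bar x)-f^*&\le\sum_k\xi_k-\frac{\mu R^2}2+\frac{R^2}4\sum_k\mu_k\ip{w^k}{2\cdot\one-E^k}\\
&\le\sum_k\xi_k+\frac{(\mu_0-\mu)R^2}{2}+\frac{R^2\zeta}4\sum_k\mu_k\ \le\ \sum_k\xi_k+\frac\eps2+\frac\eps8 .
\end{align*}
Taking expectations proves the first claim.

\emph{Disagreement.} For $u\in\cX$ we have $\|Pu\|\le\|u\|$ and $f(Pu)\ge f^*-2MR$. Comparing $u^K$ with $x^*\one$ therefore gives
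\[
f^*-2MR+\frac{\tau\mu_K}2\cD(u^K)\le\Phi_K(u^K)\le f^*+\frac{\mu_KR^2}2+\xi_K .
\]
Thus $\ip\one{E^K}=\tau\cD(u^K)/R^2\le5+2\xi_K/\eps$. By \eqref{eq:select},
\begin{equation}\label{eq:energy}
\E\sum_k\ip{w^k}{E^k}\le8+\E\ip\one{E^K}+(K+2)\zeta\le14 .
\end{equation}
Next, write $\bar u_j-\bar u_l=\sum_k\phi^k_j(u_j^k-u_l^k)+\sum_k(\phi_j^k-\phi_l^k)u_l^k$. Use Jensen's inequality on the first sum and Cauchy--Schwarz on the second:
\[
\cD(\bar u)\le2\sum_k\ip{\phi^k}{e(u^k)}+2(K+1)R^2\sum_k\cD(\phi^k).
\]
Since $\lambda/(1+\tau\lambda)^2\le1/(4\tau)$ for $\lambda\ge0$, we have $\sum_k\cD(\phi^k)\le\sum_k\|w^k\|^2/(4\tau)\le1/(4\tau)$. With \eqref{eq:sym} and \eqref{eq:energy}, this gives $\E\cD(\bar u)\le(28+\frac{K+1}2)R^2/\tau$, which implies the second claim.

\emph{Consensus gap.} For a common set, $\cL P=(I-P)/s$ and $(I-P)^2\preceq I-P^2$. Hence $\|\cL\bar x\|^2\le\cD(\bar u)/s^2$. For private sets, $\cL^2\preceq\cL$ gives $\|\cL\bar x\|^2\le\cD(\bar u)$. In both cases the choice of $(\tau,s)$ yields $\E\|\cL\bar x\|^2\le\delta^2/4$. \qed

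\subsection{Communication and linear oracle error bounds}

\begin{lemma}\label{lem:filter}
Let $0<\omega<1$ and $n_\omega=\sqrt{(1+s)/(1+s\gamma)}\,\log(\tau/\omega)$. There are polynomials $\hat P,\hat W,\hat S$ in $\cL$, with coefficients depending only on $s,\tau,\gamma,\omega$, that are within $\omega$ of $P,W,S$ in operator norm. The first two have degree $O(n_\omega)$, and the third has degree $O(n_\omega\sqrt\tau\log(2/\omega))$.
\end{lemma}

\begin{proof}
This is Chebyshev acceleration, as used in \cite{scaman}. Let $a\ge0$ and $0<\omega'<1$. A scaled Chebyshev polynomial $r$ of degree $O(\sqrt{(1+a)/(1+a\gamma)}\log(2/\omega'))$ has $r(0)=1$ and $|r|\le\omega'$ on $[1+a\gamma,1+a]$. The polynomial $(1-(1-y)r(y))/y$ equals $1/y$ at $y=1$, and is within $\omega'$ of $1/y$ on that interval. It therefore approximates $(I+aC)^{-1}$ to within $\omega'$ for every symmetric $C$ with spectrum in $\{0\}\cup[\gamma,1]$.

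For a common set, obtain $\hat P$ from $C=\cL$, $a=s$ and $\omega'=\omega/(8\tau)$. Put $\hat W=\hat P^2/(1+\omega')^2$. Then $0\preceq\hat W\preceq I$ and $\|\hat W-W\|\le4\omega'$. For private sets take $\hat P=P$ and $\hat W=W$. By the resolvent identity, $(I+\tau(I-\hat W))^{-1}$ is within $\tau\|\hat W-W\|\le\omega/2$ of $S$. Approximate it to within $\omega/2$ by the same construction, with $C=I-\hat W$, $a=\tau$ and $0$ in place of $\gamma$.
\end{proof}

\begin{lemma}\label{lem:slide}
The procedure $\textsc{Slide}(k)$ returns $u^k\in\cX$ with $\E\xi_k\le\eps_k$. It runs $J_k=O(k+\log(2+\mu R^2/\eps))$ stages, one for each value of $\Gamma$, and applies $\hat P$ or $\hat W$ a total of $O(J_k\sqrt\tau)$ times. Each worker makes $N_k=O(J_k(1+2^{-k/2}\sqrt\kappa))$ data accesses, draws $O(N_k+\sigma^2/(\mu_k\eps_k))$ samples, and makes $O(\tau\mu_kR^2/\eps_k)$ LO calls.
\end{lemma}

\begin{proof}
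Write $\Phi_k=F+H$ with $F=\tf\circ P$. For the inner product $\ip\cdot\cdot$, the function $F$ is convex and $L$-smooth, and $H$ is $\mu_k$-strongly convex and $\Lambda$-smooth. Let $u$ minimize $\Phi_k$ over $\cX$. We claim that in each stage
\begin{equation}\label{eq:stage}
\E\|z^0-u\|^2\le4\Gamma/\mu_k\quad\Longrightarrow\quad\E\Phi_k(a^T)-\Phi_k(u)\le\Gamma .
\end{equation}
The hypothesis holds in the first stage, because $\|z^0-u\|\le2R$. By strong convexity, the conclusion implies the hypothesis of the next stage. So \eqref{eq:stage} proves $\E\xi_k\le\eps_k$.

\emph{Gradient errors.} The vectors $g$ and $h^t$ estimate $\nabla F$ and $\nabla H$ at points of $\cX$. Let $\Delta$ be $g$ minus its conditional mean given the past. Since $\|\hat P\|\le2$, we have $\E\|\Delta\|^2\le4\sigma^2/c$. The bias of $g$ is at most $2L\omega R+\omega(M+\mu R)\le4\omega M$. The error of $h^t$ is at most $\tau\mu_k\omega R\le2\tau\omega M$. Their sum is at most $\nu:=3\tau\omega M$. Since $\Gamma>\eps_k/2$, the choice of $\omega$ gives $2R\nu\le\Gamma/6$.

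\emph{One block.} Let $\Psi$ be convex and $L'$-smooth, and let $A\ge0$, $b>0$. Put $v=(Aa+bz)/(A+b)$ and $a'=(Aa+bz')/(A+b)$. Smoothness at $v$, followed by convexity, gives
\[
(A+b)(\Psi(a')-\Psi(u))\le A(\Psi(a)-\Psi(u))+b\ip{\nabla\Psi(v)}{z'-u}+\frac{L'b^2}{2(A+b)}\|z'-z\|^2 .
\]
Fix a block $n<t\le n+q$ and let $\bar z=\sum_t\alpha_tz^t$, so that $a^{n+q}=(A_na^n+b\bar z)/A_{n+q}$. Apply the inequality to $H$ at each step, using $t^2\le2A_t$. Apply it to $F$ once, with $(z,z')=(z^n,\bar z)$, using $b^2\le2q^2A_{n+q}$ and $Lq^2\le\Lambda$. With $G_t=A_t(\Phi_k(a^t)-\Phi_k(u))$, we obtain
\begin{equation}\label{eq:block}
G_{n+q}-G_n\le\sum_tt\ip{g+h^t}{z^t-u}+\Lambda\sum_t\|z^t-z^{t-1}\|^2+\Lambda\|\bar z-z^n\|^2-b\ip\Delta{\bar z-u}+2R\nu b .
\end{equation}
Let $d_t=\|z^t-u\|^2$. The bound on the Wolfe gap gives
\[
t\ip{g+h^t}{z^t-u}\le\eta+2\Lambda\beta_t\bigl(d_{t-1}-d_t-\|z^t-z^{t-1}\|^2\bigr)+2\Lambda\alpha_t\bigl(d_n-d_t-\|z^t-z^n\|^2\bigr).
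\]
Within the block, $\beta_{n+1}=1$, $\beta_{t+1}=\beta_t+\alpha_t$ and $\sum_t\alpha_t=1$. By telescoping and Jensen's inequality, the first sum in \eqref{eq:block} is at most
\[
q\eta+4\Lambda(d_n-d_{n+q})-2\Lambda\sum_t\|z^t-z^{t-1}\|^2-2\Lambda\|\bar z-z^n\|^2 .
\]
Also $\E\ip\Delta{z^n-u}=0$ and $-b\ip\Delta{\bar z-z^n}\le\frac{b^2}{4\Lambda}\|\Delta\|^2+\Lambda\|\bar z-z^n\|^2$. Hence
\[
\E[G_{n+q}-G_n]\le4\Lambda\,\E[d_n-d_{n+q}]+q\eta+\frac{b^2\sigma^2}{\Lambda c}+2R\nu b .
\]

\emph{One stage.} Sum over the $T/q$ blocks, and use $b\le qT$ and $A_T\ge T^2/2$:
\[
\E\Phi_k(a^T)-\Phi_k(u)\le\frac{8\Lambda}{T^2}\E d_0+\frac{2\eta}T+\frac{2qT\sigma^2}{\Lambda c}+2R\nu\le\frac\Gamma2+\frac\Gamma6+\frac\Gamma6+\frac\Gamma6 .
\]
This proves \eqref{eq:stage}.

\emph{Costs.} A stage makes $T/q=O(1+\sqrt{L/\mu_k})$ data accesses and draws $cT/q\le T/q+O(\sigma^2/(\mu_k\Gamma))$ samples. Its subproblems are $8\Lambda$-smooth, so it makes $O(T+T\Lambda R^2/\eta)=O(\tau\mu_kR^2/\Gamma)$ LO calls. The values of $\Gamma$ decrease geometrically and exceed $\eps_k/2$. Summing over the stages gives the stated counts.
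\end{proof}

\subsection{Main results}

\subsubsection{Proof of Theorem~\ref{thm:upper}}

\textbf{Accuracy.} With $W$ in place of $\hat W$, the formula for $\hat e^k$ gives exactly $e(u^k)$. Hence $\|\hat e^k-e(u^k)\|\le\frac32\omega R^2$. Since $\|e(u^k)\|\le2R^2$, $\|\hat S\|\le2$ and $E^k\ge0$, we get $\|\hat E^k-E^k\|\le5\tau\omega\le\zeta$. Lemma~\ref{lem:slide} gives $\E\sum_k\xi_k\le\eps/8$, so Proposition~\ref{prop:glue} applies.

Next, $\|\hat x-\bar x\|\le2(K+1)\omega R+\omega R\le\theta$. Since $\bar x_i\in X_i$, the last step of the algorithm gives $|x_i-\hat x_i|^2\le|\bar x_i-\hat x_i|^2+\theta^2$. Therefore $\|x-\bar x\|\le3\theta$, and
\[
\E f(x)\le f^*+\tfrac34\eps+3M\theta\le f^*+\eps,\qquad \E\|\cL x\|\le\tfrac12\delta+3\theta\le\delta .
\]

\textbf{Oracle calls.} Summing $N_k$ over $k$ gives $N$. The two terms in the definition of $\eps_k$ give, respectively,
\[
\sum_k\frac{\sigma^2}{\mu_k\eps_k}=O\Bigl(\frac{\sigma^2}{\mu_0\eps}\Bigr),\qquad \sum_k\frac{\tau\mu_kR^2}{\eps_k}=O\Bigl(\frac{\tau\mu_KR^2}{\eps}\Bigr)=O\Bigl(\frac{\tau MR}\eps\Bigr).
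\]
The last step adds $O(R^2/\theta^2)=O(R^2/\delta^2+M^2R^2/\eps^2)$ LO calls. For a common set $\tau\le4MR/\eps$, and for private sets $\tau=O(\ell R^2/\delta^2)$. This gives both LO bounds.

\textbf{Communication.} The quantities $K$, $J_k$ and $\log(\tau/\omega)$ are all $O(\ell)$. There are thus $O(\ell^2\sqrt\tau)$ applications of $\hat P$ or $\hat W$, and $O(\ell)$ applications of $\hat S$. By Lemma~\ref{lem:filter}, the number of rounds is
\[
O\Bigl(\ell^3\sqrt{\tau(1+s)/(1+s\gamma)}\Bigr).
\]
For private sets this is $O(\ell^4R/\delta)$. For a common set we have $s\ge1$, and so
\[
\frac{1+s}{1+s\gamma}\le\frac2{\gamma+1/s}\le\frac{12\sqrt{K+1}}{\geff}.
\]
The number of rounds is then $O(\ell^4\sqrt{\kappa/\geff})$. \qed

\subsubsection{Proof of Theorem~\ref{thm:lower}}

We split a chain of terms between two groups of workers, as in \cite{as,scaman}. We flatten each term near zero and rotate the chain at random, as in \cite{ws}. The additional point is that workers may now disagree in order to lower their losses. The path must be short enough that a small Laplacian residual rules this out.

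Let $n\ge2$, and let $v_1,\dots,v_n$ be a uniformly random orthonormal frame in $\R^d$. Put $\pi_0=R/\sqrt n$, $\vartheta=\pi_0/(4n)$ and, for $1\le p\le n$,
\[
\pi_p(y)=v_p\cdot y,\qquad r_p(y)=\max\{0,\ \pi_{p-1}(y)-\pi_p(y)-\vartheta\},
\]
where $\pi_0(y)$ means the constant $\pi_0$. Let $r^{(1)}$ and $r^{(2)}$ be the vectors of the terms with odd and even index, respectively. Each is $\sqrt2$-Lipschitz, because terms of equal parity involve disjoint sets of at most two frame vectors. All terms vanish at $y^\circ=\pi_0\sum_pv_p$, and $|y^\circ|=R$.

If $|\pi_n(y)|\le\vartheta/2$, telescoping gives $\sum_pr_p(y)\ge\pi_0-\vartheta/2-n\vartheta\ge\pi_0/2$. By Cauchy--Schwarz and the Lipschitz bound, for every $y'$,
\begin{equation}\label{eq:chain}
|r^{(1)}(y)|+|r^{(2)}(y')|+\sqrt2\,|y-y'|\ge\frac R{2n}.
\end{equation}

Let $U_1,U_2$ be groups of workers at graph distance at least $D\ge1$. We use two kinds of instance.
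\begin{itemize}
\item In the \emph{loss instance}, $\tf_i=\frac L4|r^{(a)}|^2$ for $i\in U_a$, all other $\tf_i$ are zero, and every $X_i$ is the ball $\{|y|\le R\}$.
\item In the \emph{set instance}, all $\tf_i$ are zero, $X_i=\{|y|\le R:r^{(a)}(y)=0\}$ for $i\in U_a$, and any other $X_i$ is the ball.
\end{itemize}
LO oracles return the minimizer of least norm. Each $\tf_i$ is convex and $L$-smooth with zero gradient at $y^\circ$. So Assumption~\ref{as:f} holds with $M=3LR$.

\begin{lemma}\label{lem:progress}
Let $d$ be sufficiently large. On either instance, suppose that a $(Q,B)$-algorithm uses fewer than $(n-1)D$ rounds. Then, with probability at least $1/2$, all its outputs satisfy $|\pi_n(x_i)|\le\vartheta/2$.
\end{lemma}

\begin{proof}
Call the local computation after $t$ rounds phase $t$. Let epoch $p$ consist of the phases $(p-1)D\le t<pD$. The algorithm stops in epoch $n-1$ or earlier. Consider a modified execution in which, during epoch $p$, the oracles answer for the instance with $r_{p+1},\dots,r_n$ deleted.

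Condition on the random seed. In the modified execution, everything up to the end of epoch $p$ is a function of $v_1,\dots,v_p$. The vector $v_p$ enters only during epoch $p$, and only at the group that owns $r_p$. Only $D-1$ rounds separate the first and last phases of that epoch. So the queries and answers of the other group in epoch $p$ are functions of $v_1,\dots,v_{p-1}$.

The deleted terms of the owning group involve only $v_{p+1},\dots,v_n$. Those of the other group involve only $v_p,\dots,v_n$. Call these vectors \emph{hidden} for the respective group. Conditionally on the preceding vectors, each hidden vector $v$ is uniform on the unit sphere of a subspace of dimension at least $d-n$. Let $y$ be a value or gradient query of that group, or an LO answer. Chebyshev's inequality gives
\[
\Pr\bigl(|v\cdot y|>\vartheta/2\bigr)\le\frac{4B^2}{\vartheta^2(d-n)}.
\]
The same bound holds for $v=v_n$ and any output $y$. There are at most $m(Q+1)n$ such pairs $(v,y)$. For large $d$, with probability at least $1/2$, all of them satisfy $|v\cdot y|\le\vartheta/2$.

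On this event, each deleted term of a worker vanishes at each of its value and gradient queries, and so does the gradient of its square. Each LO answer satisfies the deleted constraints, so it is also the least-norm minimizer over the true, smaller set. All answers are therefore correct for the true instance. By induction over the calls, the true and modified executions coincide.
\end{proof}

\textbf{Common set.} Let $n=\lfloor\sqrt\kappa/40\rfloor\ge2$ and $D=\lfloor1/(3\sqrt{\geff})\rfloor\ge1$. Take a path with $m=3D$ workers, and let $\cL$ be one quarter of its combinatorial Laplacian. Then
\[
\lambda_2=\sin^2\frac{\pi}{2m}\ge\frac1{m^2}\ge\geff\ge\gamma .
\]
Use the loss instance, with $U_1$ the first $D$ workers and $U_2$ the last $D$.

Suppose that the algorithm uses fewer than $(n-1)D$ rounds. On the event of Lemma~\ref{lem:progress}, average \eqref{eq:chain} over the pairs $(y,y')=(x_i,x_{i+2D})$ with $i\le D$. With $x_{\rm av}=\frac1m\sum_ix_i$, Cauchy--Schwarz gives
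\[
\frac R{2n}\le\sqrt{\frac{24\tf(x)}L}+\sqrt{12}\,\|x-x_{\rm av}\one\|\le\sqrt{\frac{24\tf(x)}L}+\frac{4\|\cL x\|}{\geff}.
\]
The right side is always nonnegative. If $x$ is an $(\eps,\delta)$-solution for every frame, then
\[
\E\tf(x)\le\E f(x)\le f(y^\circ\one)+\eps\le\mu_0R^2 .
\]
Taking expectations over the frame and the seed, we obtain
\[
\frac R{4n}\le\frac{5R}{\sqrt\kappa}+\frac{4\delta}{\geff}\le\frac{9R}{\sqrt\kappa}.
\]
This contradicts $n\le\sqrt\kappa/40$. The algorithm therefore needs at least $(n-1)D\ge\frac{\sqrt\kappa}{120}\cdot\frac1{6\sqrt{\geff}}$ rounds.

\textbf{Private sets.} Take two adjacent workers with $\cL_{12}=-1/2$, so that $\|\cL x\|=|x_1-x_2|/2$. Use the set instance with $D=1$ and $n=\lfloor R/(12\delta)\rfloor\ge2$. Feasibility forces $r^{(1)}(x_1)=0$ and $r^{(2)}(x_2)=0$. With fewer than $n-1$ rounds, Lemma~\ref{lem:progress} and \eqref{eq:chain} give $\E\|\cL x\|\ge R/(8\sqrt2\,n)>\delta$. So at least $n-1\ge R/(36\delta)$ rounds are needed. \qed

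\end{document}
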